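\documentclass[journal,10pt]{IEEEtran}

\usepackage{amsmath,amssymb,amsthm}
\usepackage{cite}
\usepackage{microtype}

\newtheorem{assumption}{Assumption}
\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{remark}{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Linfty}{\mathcal{L}_{\infty}}
\newcommand{\W}{\mathcal{W}}
\newcommand{\norm}[1]{\left\lVert #1\right\rVert}
\newcommand{\abs}[1]{\left\lvert #1\right\rvert}

\title{An Elementary Boundedness Proof for the Funnel-Precompensated Disturbance Observer of Minimum-Phase SISO Linear Systems}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The funnel-precompensated disturbance observer of Kim and Berger confines a residual to a prescribed funnel. We give a short, self-contained proof of their theorem on globality, boundedness, and residual confinement. The setting is a minimum-phase single-input single-output linear plant of known relative degree and positive high-frequency gain, with a stable nominal loop, bounded reference and matched disturbance, and initial data inside the funnels. Cancelling one Hurwitz polynomial reduces the pre-compensator cascade to scalar first-order relations, and sums of distances to the funnel boundaries then bound its gains. Every positive design gain is allowed, so the plant-gain interval and mismatch condition previously imposed from relative degree three are unnecessary.
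\end{abstract}

\section{Introduction}
A disturbance observer (DOB) is added to a feedback loop so that an uncertain plant behaves like its nominal model \cite{shim2016}. Kim and Berger \cite{kim2026} build such an observer from funnel control \cite{ilchmann2002}. A residual drives a cascade of funnel pre-compensators (FPCs) \cite{berger2018}, whose output drives the funnel law of \cite{berger2021}. Their main result \cite[Thm.~1]{kim2026} concerns minimum-phase single-input single-output (SISO) linear plants of known relative degree $r$ and positive high-frequency gain. It gives a global bounded solution and a prescribed residual bound. For $r\geq3$, it requires a design gain close to every plant gain.

The proof in \cite{kim2026} is a reduction to earlier theorems: FPC cascades preserve minimum phase, by \cite{berger2018} for $r=2$ and by Lanza \cite{lanza2022} in general, and the funnel law is feasible for minimum-phase systems \cite{berger2021}. Most of the work lies in \cite[Thm.~3.8]{lanza2022}, which covers nonlinear multivariable systems. Its proof transforms the cascade to error coordinates, constructs a Lyapunov function for the stacked errors, bounds the cyclically coupled gains, and represents the internal dynamics by an operator. We know of no other proof for arbitrary $r$. Schaa and Berger \cite{schaa2026} avoid the mismatch condition with a different controller, which has an input filter in place of the cascade.

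We prove the theorem of \cite{kim2026} directly on the implemented loop, using two observations. First, all FPC gains act through one Hurwitz polynomial. Cancelling it leaves one scalar first-order relation per stage. Second, sums of distances to the funnel boundaries telescope along the cascade, and they can be bounded below one after another. No normal form, stacked Lyapunov function, or operator class is needed, and no funnel-control theorem is invoked. The external tools are Carath\'eodory's theorem and basic linear systems theory. Within the SISO linear setting, the proof also dispenses with the gain interval, the mismatch condition, the proportionality of the interstage funnels, and the zero initialization of the linear blocks.

Several ingredients are known. The residual identities are polynomial forms of those in \cite{kim2026}. First-order error relations with cyclically coupled gains appear in \cite{lanza2022}, and stable filtering is used in \cite{schaa2026} to compare an output derivative with a filtered input. The induction over the terminal coordinates follows \cite{berger2021}. The sums of boundary distances were suggested by the linear test functions used for oblique reflection in an orthant \cite{bernard1991}.

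\emph{Notation:} Set $\R_{\geq0}:=[0,\infty)$, and let $\Linfty$ be the essentially bounded signals on $\R_{\geq0}$. A nonzero polynomial is Hurwitz if all its roots have negative real part. The symbol $\partial$ is the distributional time derivative, and $Dx$ means $D(\partial)x$ for a polynomial $D(s)$. Transfer functions are implemented by minimal realizations with arbitrary initial states. For $k\geq1$, $\Phi_k$ consists of the $\varphi\in C^k(\R_{\geq0},\R_{\geq0})$ with $\varphi,\ldots,\varphi^{(k)}$ bounded, $\varphi>0$ on $(0,\infty)$, and $\liminf_{t\to\infty}\varphi(t)>0$.

\section{Problem Formulation}
The setting is that of \cite{kim2026}. The plant, with unknown index $\theta\in\Theta$, and the proper nominal controller are
\begin{equation}
\begin{aligned}
 y&=P_\theta(u+d),& P_\theta&=B_\theta/A_\theta,\\
 u_c&=C(w-y),& C&=N_c/D_c,
\end{aligned}
\label{eq:plant}
\end{equation}
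with real polynomials $A_\theta,B_\theta,N_c,D_c$. Here $w$ is the reference, $d$ is the disturbance, and $u=u_c+v$. The compensation $v$ defines the disturbance estimate $\hat d_F:=-v$.

\begin{assumption}\label{ass:plants}
There is a known $r\geq1$ such that, for all $\theta\in\Theta$, $A_\theta$ is monic and $B_\theta$ is Hurwitz, is coprime to $A_\theta$, and has degree $\deg A_\theta-r$ and leading coefficient $\gamma_\theta>0$.
\end{assumption}

\begin{assumption}\label{ass:nominal}
The nominal model $P_n=B_n/A_n$ is one of the plants $P_\theta$. The polynomial $D_c$ is monic and coprime to $N_c$, and $\chi_n:=A_nD_c+B_nN_c$ is Hurwitz.
\end{assumption}

These are Assumptions~1--3 of \cite{kim2026} without the gain interval. For a monic Hurwitz $\Lambda$ with $\deg\Lambda=\deg A_n$, the residual is
\begin{equation}
 e_F:=\frac{A_n}{\Lambda}y-\frac{B_n}{\Lambda}u_c.
 \label{eq:residual}
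\end{equation}
Because $P_\theta$ and $B_n/\Lambda$ are strictly proper, $e_F$ is a linear function of the realization states. Throughout, $m:=r-1$.

\section{Hurwitz Cancellation and the Residual Channel}
Fix $J=(t_0,T)$ with $0<t_0<T\leq\infty$. For $k\geq0$, let $\W^k$ be the space of functions on $J$ whose distributional derivatives of orders $0,\ldots,k$ are essentially bounded. Let $\W^{-k}$ consist of the sums $g_0+\partial g_1+\cdots+\partial^kg_k$ with $g_j\in\W^0$. For every integer $k$, we have $\W^{k+1}\subseteq\W^k$, and a polynomial of degree at most $\nu$ maps $\W^k$ into $\W^{k-\nu}$. Write
\[
 x\equiv_k x'\quad\text{if}\quad x-x'\in\W^k.
\]
In particular, $\equiv_0$ means equality up to a bounded term. The first lemma restates input--output stability of a stable filter.

\begin{lemma}[Hurwitz cancellation]\label{lem:cancel}
Let $D$ be Hurwitz of degree $\nu$, let $k$ be an integer, and let $x$ be a distribution on $J$. If $Dx\in\W^{k-\nu}$, then $x\in\W^k$.
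\end{lemma}

\begin{proof}
Allow complex values and factor $D$. It suffices to treat $(\partial+\lambda)x=g\in\W^{k-1}$ with $\operatorname{Re}\lambda>0$. If $k\geq1$, variation of constants gives $x\in\W^0$, and repeated use of $\dot x=g-\lambda x$ gives $x\in\W^k$. If $k\leq0$, dividing each power of $\partial$ in $g$ by $\partial+\lambda$ gives $g=\bar g+(\partial+\lambda)\bar x$ with $\bar g\in\W^0$ and $\bar x\in\W^k$. By the first case, $x-\bar x\in\W^1\subseteq\W^k$.
\end{proof}

\begin{lemma}[Residual channel]\label{lem:channel}
Let Assumptions~\ref{ass:plants}--\ref{ass:nominal} hold and let $w,d\in\Linfty$. Consider a solution of \eqref{eq:plant}--\eqref{eq:residual} on $J$ with $v$ locally bounded. If $e_F\in\W^k$ for some $0\leq k\leq m$, then $y,u_c\in\W^0$ and
\begin{equation}
 \partial^re_F\equiv_{k-m}\gamma_\theta v.
 \label{eq:channel}
\end{equation}
\end{lemma}

\begin{proof}
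The characteristic polynomial of a minimal realization divides the denominator of its transfer function. Hence, for all initial states,
\begin{gather*}
 A_\theta y=B_\theta(u_c+v+d),\\
 D_cu_c=N_c(w-y),\qquad \Lambda e_F=A_ny-B_nu_c.
\end{gather*}
The last two equations give
\begin{equation}
\begin{aligned}
 \chi_ny&=B_nN_cw+\Lambda D_ce_F,\\
 \chi_nu_c&=A_nN_cw-\Lambda N_ce_F.
\end{aligned}
\label{eq:recovery}
\end{equation}
No polynomial on the right has degree above $\deg\chi_n$, so Lemma~\ref{lem:cancel} gives $y,u_c\in\W^0$.

Set $\chi_\theta:=A_\theta D_c+B_\theta N_c$. Applying $\chi_n$ to the plant equation and inserting \eqref{eq:recovery} yields
\[
 \Lambda\chi_\theta e_F=B_\theta\chi_n(v+d)+N_c(B_\theta A_n-A_\theta B_n)w.
\]
The polynomial $D:=B_\theta\chi_n/\gamma_\theta$ is monic and Hurwitz. Let $\nu$ be its degree. The polynomials acting on $d$ and $w$ have degree at most $\nu$. Also, $\Lambda\chi_\theta$ is monic of degree $\nu+r$, so $\Lambda\chi_\theta-s^rD$ has degree at most $\nu+m$. Therefore
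\[
 D(\partial^re_F-\gamma_\theta v)\in\W^{k-m-\nu}+\W^{-\nu}=\W^{k-m-\nu},
\]
and Lemma~\ref{lem:cancel} gives \eqref{eq:channel}.
\end{proof}

\section{Analysis of the Funnel-Precompensated DOB}
Set $z_0:=e_F$ and $\sigma(q):=q/(1-q^2)$ for $\abs q<1$. When $r\geq2$, choose $\varphi_1,\ldots,\varphi_m\in\Phi_r$, a gain $\widetilde\gamma>0$, and real polynomials
\[
 a(s):=\sum_{j=1}^ra_js^{r-j},\qquad p(s):=\sum_{j=1}^rp_js^{r-j},\qquad p_1=1.
\]
Stage $i\in\{1,\ldots,m\}$ of the cascade has states $\xi_{i,1},\ldots,\xi_{i,r}$ and output $z_i:=\xi_{i,1}$. With
\[
 e_i:=z_{i-1}-z_i,\quad q_i:=\varphi_ie_i,\quad
 h_i:=\frac1{1-q_i^2},\quad f_i:=h_ie_i,
\]
its equations are
\begin{equation}
 \dot\xi_{i,j}=\xi_{i,j+1}+a_je_i+p_jf_i,\qquad j=1,\ldots,r,
 \label{eq:fpc}
\end{equation}
where $\xi_{i,r+1}$ stands for $\widetilde\gamma v$. For $r=1$ there is no cascade. In all cases, put $z:=z_m$ and choose $\phi\in\Phi_1$. With $\omega_0:=0$, the terminal law is
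\begin{equation}
\begin{aligned}
 \omega_k&:=\phi z^{(k-1)}+\sigma(\omega_{k-1}),\qquad k=1,\ldots,r,\\
 v&:=-\sigma(\omega_r),\qquad h_c:=1/(1-\omega_r^2).
\end{aligned}
\label{eq:terminal}
\end{equation}

The derivatives in \eqref{eq:terminal} are functions of time and state, as observed in \cite{berger2018}. To check this, give $\xi_{i,j}$ the level $m-i+j-1$ and $e_F$ the level $m$. A variable of level $k<m$ is some $\xi_{i,j}$ with $j<r$. By \eqref{eq:fpc}, its derivative involves only $\varphi_i$ and variables of level at most $k+1$. Since $z$ has level zero, the chain rule expresses $z,\ldots,z^{(m)}$, without $v$, as $C^1$ functions of $t$, $e_F$, and the FPC states wherever all $\abs{q_i}<1$.

Let $\mathbf x$ collect the plant, controller, residual-filter, and FPC states. The closed loop is defined on the relatively open set
\[
 \Omega:=\{(t,\mathbf x):t\geq0,\ \text{all }\abs{q_i}<1,\ \text{all }\abs{\omega_k}<1\}.
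\]
The next lemma is the only nonlinear estimate. It bounds both the interstage gains and the terminal gain.

\begin{lemma}[Funnel chain]\label{lem:chain}
Let $\ell\geq1$, and let $\psi_1,\ldots,\psi_\ell\in\W^1$ and $g\in\W^0$ be bounded below by a positive constant. Let $x_0,\ldots,x_\ell$ be locally absolutely continuous on $[t_0,T)$, and suppose that $\eta_i:=\psi_i(x_{i-1}-x_i)$ satisfies $\abs{\eta_i}<1$ there. Put $F_i:=\sigma(\eta_i)/\psi_i$. If
\begin{equation}
 \dot x_0\equiv_0-gF_\ell,\qquad
 \dot x_i\equiv_0F_i-F_\ell,\quad i=1,\ldots,\ell,
 \label{eq:chain}
\end{equation}
then every $F_i$ is bounded; equivalently, $\sup_J\abs{\eta_i}<1$.
\end{lemma}

\begin{proof}
We use one principle. Let $S>0$ be locally absolutely continuous on $[t_0,T)$, with $\dot S\geq0$ almost everywhere on $\{S<\epsilon\}$ for some $\epsilon>0$. Then $\min\{S,\epsilon\}$ is nondecreasing, so $\inf S>0$.

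Let $\delta_i:=1/\psi_i-(x_{i-1}-x_i)>0$ be the distance to the upper funnel boundary, so that $F_i=\sigma(1-\psi_i\delta_i)/\psi_i$. Uniformly in time, $F_i\to+\infty$ as $\delta_i\to0$, and $F_i$ is bounded above where $\delta_i$ is bounded away from zero. For $0\leq i<\ell$, define
\[
 S_i:=\delta_{i+1}+\cdots+\delta_\ell=x_\ell-x_i+\sum_{j>i}1/\psi_j.
\]
By \eqref{eq:chain}, $\dot x_\ell\equiv_00$, and hence
\[
 \dot S_0\equiv_0gF_\ell,\qquad
 \dot S_i\equiv_0F_\ell-F_i,\quad 1\leq i<\ell.
\]
Since $\delta_\ell\leq S_i$, the term $F_\ell$ exceeds any given constant wherever $S_i$ is small enough. The principle thus gives $\inf S_0>0$. Suppose that $\inf S_{i-1}=2\epsilon>0$ with $1\leq i<\ell$. On $\{S_i<\epsilon\}$ we have $\delta_i=S_{i-1}-S_i>\epsilon$, so $F_i$ is bounded above there. Hence $\dot S_i>0$ wherever $S_i$ is small enough, and $\inf S_i>0$. By induction, $\delta_\ell=S_{\ell-1}$ is bounded away from zero, so $F_\ell$ is bounded above. The hypotheses are unchanged when every $x_i$ is replaced by $-x_i$. Thus $F_\ell$ is bounded, which settles the case $\ell=1$.

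For $\ell>1$, \eqref{eq:chain} now reads $\dot x_0\equiv_00$ and $\dot x_i\equiv_0F_i$. If $\dot x_{i-1}\equiv_00$, then $\partial(x_{i-1}-x_i)\equiv_0-F_i$. The case $\ell=1$, applied to the pair $(x_{i-1}-x_i,0)$, bounds $F_i$, and so $\dot x_i\equiv_00$. Induction on $i$ finishes the proof.
\end{proof}

Take $\ell=1$, $\psi_1=1$, and $(x_0,x_1)=(x,0)$ with $\abs x<1$. Then
\begin{equation}
 \dot x\equiv_0-g\sigma(x)
 \ \Longrightarrow\
 \sup_J\abs x<1\ \text{ and }\ \sigma(x)\in\W^1,
 \label{eq:scalar}
\end{equation}
where the last assertion holds because $\dot x$ is bounded once $\sigma(x)$ is.

\begin{theorem}[Globality, boundedness, and residual confinement]\label{thm:main}
Let Assumptions~\ref{ass:plants}--\ref{ass:nominal} hold and fix $\Lambda$ as above and $\phi\in\Phi_1$. If $r\geq2$, fix any $\varphi_1,\ldots,\varphi_m\in\Phi_r$, any real $a_1,\ldots,a_r$, any monic Hurwitz $p$ of degree $m$, and any $\widetilde\gamma>0$. This one design has the following properties for every $\theta\in\Theta$, all $w,d\in\Linfty$, and every initial state with $(0,\mathbf x(0))\in\Omega$.

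The closed loop \eqref{eq:plant}, \eqref{eq:residual}, \eqref{eq:fpc}, \eqref{eq:terminal} has a unique maximal Carath\'eodory solution, which is defined on $[0,\infty)$. The state $\mathbf x$, the signals $e_F,z,v,\hat d_F,y,u_c,u$, and the gains $h_c,h_1,\ldots,h_m$ are bounded. The largest of the numbers $\norm{q_i}_\infty$ and $\norm{\omega_k}_\infty$, denoted by $\kappa$, satisfies $\kappa<1$. With
\[
 \varepsilon_i:=\frac{1-\kappa}{2\norm{\varphi_i}_\infty},\quad
 \beta:=\frac{1-\kappa}{2\norm{\phi}_\infty},\quad
 \varepsilon_F:=\beta+\sum_{i=1}^m\varepsilon_i,
\]
we have, for all $t>0$ and $i=1,\ldots,m$,
\begin{gather}
 \abs{e_i(t)}<\varphi_i(t)^{-1}-\varepsilon_i,\qquad
 \abs{z(t)}<\phi(t)^{-1}-\beta,\label{eq:margins}\\
 \abs{e_F(t)}<\phi(t)^{-1}+\sum_{i=1}^m\varphi_i(t)^{-1}-\varepsilon_F.\label{eq:confinement}
\end{gather}
\end{theorem}

\begin{proof}
On $\Omega$, the right-hand side is a $C^1$ function of $(t,\mathbf x)$ plus a linear function of $(w(t),d(t))$. Carath\'eodory's theorem \cite[\S10]{walter1998} gives a unique maximal solution on some $[0,T)$; if $T<\infty$, its graph lies in no compact subset of $\Omega$. Fix $t_0\in(0,T)$ and let $J=(t_0,T)$. All funnel functions have positive lower bounds on $J$. Thus $\abs{\phi z}=\abs{\omega_1}<1$ and $\abs{q_i}<1$ give
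\begin{equation}
 z_0,\ldots,z_m\in\W^0.
 \label{eq:start}
\end{equation}

\emph{Step 1: Derivatives of $z$.}
Let $1\leq k\leq r$, and suppose that $z\in\W^{k-1}$ and $\sigma(\omega_{k-1})\in\W^1$, as is true for $k=1$. Differentiating \eqref{eq:terminal} gives $\dot\omega_k\equiv_0\phi z^{(k)}$. If $k<r$, then
\[
 \phi z^{(k)}=\omega_{k+1}-\sigma(\omega_k)\equiv_0-\sigma(\omega_k).
\]
By \eqref{eq:scalar}, $\sup_J\abs{\omega_k}<1$ and $\sigma(\omega_k)\in\W^1$, and consequently $z\in\W^k$. Induction gives $\sup_J\abs{\omega_k}<1$ for all $k<r$, and
\begin{equation}
 z\in\W^m,\qquad \dot\omega_r\equiv_0\phi z^{(r)}.
 \label{eq:step1}
\end{equation}

\emph{Step 2: The cascade, when $r\geq2$.}
Apply $\partial^{r-j}$ to \eqref{eq:fpc} and sum over $j$ to obtain
\begin{equation}
 \partial^rz_i=\widetilde\gamma v+ae_i+pf_i,\qquad i=1,\ldots,m.
 \label{eq:stage}
\end{equation}
Suppose that $z_0,\ldots,z_m\in\W^k$ for some $0\leq k<m$. The polynomials $a$ and $sp-s^r$ have degree at most $m$, so \eqref{eq:channel} and \eqref{eq:stage} give
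\[
 p\dot z_0\equiv_{k-m}\gamma_\theta v,\qquad
 p(\dot z_i-f_i)\equiv_{k-m}\widetilde\gamma v.
\]
By \eqref{eq:step1}, $\dot z_m\in\W^k$, so the case $i=m$ reads $\widetilde\gamma v\equiv_{k-m}-pf_m$. Substitute this for $v$ and cancel $p$ by Lemma~\ref{lem:cancel}:
\begin{equation}
 \dot z_0\equiv_k-\frac{\gamma_\theta}{\widetilde\gamma}f_m,\qquad
 \dot z_i\equiv_kf_i-f_m,\quad i=1,\ldots,m.
 \label{eq:key}
\end{equation}

By \eqref{eq:start}, this holds for $k=0$. Since $f_i=\sigma(q_i)/\varphi_i$, Lemma~\ref{lem:chain} with $x_i=z_i$, $\psi_i=\varphi_i$, and $g=\gamma_\theta/\widetilde\gamma$ gives $\sup_J\abs{q_i}<1$ for all $i$. The product and quotient rules now show that $e_i\in\W^k$ implies $f_i=e_i/(1-\varphi_i^2e_i^2)\in\W^k$ for $0\leq k\leq m$. Therefore \eqref{eq:key} raises all $z_i$ from $\W^k$ to $\W^{k+1}$ as long as $k<m$, and all $z_i,e_i,f_i$ belong to $\W^m$. Solving \eqref{eq:fpc} successively for $\xi_{i,2},\ldots,\xi_{i,r}$ gives $\xi_{i,j}\in\W^{r-j}$, so the FPC states are bounded. Finally, \eqref{eq:stage} with $i=m$ gives $z^{(r)}\equiv_0\widetilde\gamma v$.

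\emph{Step 3: The compensation.}
We have $z^{(r)}\equiv_0cv$, with $c=\widetilde\gamma$ by Step~2 if $r\geq2$, and with $c=\gamma_\theta$ by \eqref{eq:channel} if $r=1$. Hence \eqref{eq:step1} becomes $\dot\omega_r\equiv_0-c\phi\sigma(\omega_r)$. By \eqref{eq:scalar}, $\sup_J\abs{\omega_r}<1$ and $v$ is bounded.

\emph{Step 4: Linear states and continuation.}
By Lemma~\ref{lem:channel}, $y$ and $u_c$ are bounded on $J$. So are $u=u_c+v$ and the states of the stable filters in \eqref{eq:residual}. The plant and the controller each have a minimal realization $(A_o,B_o,C_o,D_o)$ with bounded input $u_o$ and bounded output $y_o$. By observability, there is $L$ with $A_o-LC_o$ Hurwitz. The state $x_o$ is then bounded, because
\[
 \dot x_o=(A_o-LC_o)x_o+(B_o-LD_o)u_o+Ly_o.
\]

Together with continuity on $[0,t_0]$, this shows that $\norm{\mathbf x}\leq R$ on $[0,T)$ for some $R$, and that the supremum $\kappa$ of all $\abs{q_i}$ and $\abs{\omega_k}$ over $[0,T)$ is less than one. If $T<\infty$, the conditions $t\leq T$, $\norm{\mathbf x}\leq R$, and $\abs{q_i},\abs{\omega_k}\leq\kappa$ define a compact subset of $\Omega$ containing the graph. Thus $T=\infty$, and all listed signals and gains are bounded. For $t>0$,
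\[
 \varphi_i(t)^{-1}-\abs{e_i(t)}=\frac{1-\abs{q_i(t)}}{\varphi_i(t)}\geq2\varepsilon_i,
\]
and likewise $\phi(t)^{-1}-\abs{z(t)}\geq2\beta$. This proves \eqref{eq:margins}, and $e_F=z+e_1+\cdots+e_m$ gives \eqref{eq:confinement}.
\end{proof}

It remains to check that the design of \cite{kim2026} is covered. For $r\geq2$, it uses the matrix $A_f\in\R^{r\times r}$ with first column $-(a_1,\ldots,a_r)^\top$, ones on the superdiagonal, and zeros elsewhere, and symmetric $X_f,Q_f\succ0$ with
\begin{equation}
 A_f^\top X_f+X_fA_f=-Q_f.
 \label{eq:lyapunov}
\end{equation}
Writing $X_f=\left[\begin{smallmatrix}X_{11}&X_{12}\\X_{12}^\top&X_{22}\end{smallmatrix}\right]$ with scalar $X_{11}$, it sets
\begin{equation}
 \mathbf p=(p_1,\ldots,p_r)^\top:=\begin{bmatrix}1\\-X_{22}^{-1}X_{12}^\top\end{bmatrix}.
 \label{eq:p}
\end{equation}
The computation below is an instance of the classical fact that a strictly positive real transfer function has stable zeros.

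\begin{corollary}[The Kim--Berger theorem]\label{cor:kb}
The polynomial $p$ given by \eqref{eq:lyapunov}--\eqref{eq:p} is Hurwitz. Consequently, \cite[Thm.~1]{kim2026} holds. It remains true when its gain interval and mismatch condition are deleted and its other hypotheses are kept.
\end{corollary}

\begin{proof}
Let $p(\lambda)=0$. Define $b_1:=0$ and $b_{j+1}:=\lambda b_j+p_j$ for $j=1,\ldots,r$. Then $b_2=1$ and $b_{r+1}=p(\lambda)=0$, so $b:=(b_1,\ldots,b_r)^\top$ is nonzero and $A_fb=\lambda b+\mathbf p$. By \eqref{eq:p}, all entries of $X_f\mathbf p$ except the first vanish. Hence $b^*X_f\mathbf p=0$, where $b^*$ is the conjugate transpose, and \eqref{eq:lyapunov} gives
\[
 2(\operatorname{Re}\lambda)\,b^*X_fb=-b^*Q_fb<0.
\]
Thus $\operatorname{Re}\lambda<0$. The controller of \cite{kim2026} is \eqref{eq:fpc}--\eqref{eq:terminal} with this $p$ and with $\varphi_2=\cdots=\varphi_m=\rho\varphi_1$, $\rho>1$. Its recursive coordinates $\mathcal R_k(\eta^z_{1:k})$ are the $\omega_k$, and its initial-domain conditions say that $(0,\mathbf x(0))\in\Omega$. Theorem~\ref{thm:main} therefore gives every assertion of \cite[Thm.~1]{kim2026}. For $r=1$, we have $\kappa=\norm{\phi e_F}_\infty$, and $\varepsilon_F=\beta$ is the margin specified there.
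\end{proof}

\begin{remark}[Role of the design gain]
The proof uses only the positivity of $\gamma_\theta$ and $\widetilde\gamma$. In contrast, for $r\geq3$ the mismatch condition of \cite{kim2026} implies
\[
 \abs{1-\frac{\gamma_\theta}{\widetilde\gamma}}
 <\frac{\rho}{4\rho^2(\rho+1)^{r-2}-1}<\frac17,
\]
so any two plant gains must have a ratio below $4/3$.
\end{remark}

\begin{remark}[Scope]
As in \cite{kim2026}, the bounds and margins may depend on the plant, the exogenous signals, and the initial state. We make no claim that the compensation stays small under a large gain mismatch. Lemma~\ref{lem:chain} uses the order of the real line, and we do not reprove the multivariable theorem of \cite{lanza2022}.
\end{remark}

\section{Design Example}
Consider all plants
\[
 P_\theta=\frac{\gamma}{s^3+c_2s^2+c_1s+c_0},\qquad \gamma>0,\quad c_0,c_1,c_2\in\R.
\]
No design gain satisfies the mismatch condition for this family. Take $P_n=(s+1)^{-3}$, $C=1$, and $\Lambda=(s+1)^3$. Then $\chi_n=(s+2)(s^2+s+1)$ is Hurwitz. For $\delta>0$, choose
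\begin{gather*}
 a=0,\qquad p=(s+1)^2,\qquad\widetilde\gamma=1,\\
 \varphi_1(t)=\varphi_2(t)=\phi(t)=(1-e^{-t})/\delta.
\end{gather*}
These funnel functions vanish at $t=0$, so every initial state is admissible. For each plant in the family and all $w,d\in\Linfty$, Theorem~\ref{thm:main} gives a global bounded solution with $\abs{e_F(t)}<3\delta/(1-e^{-t})$ for $t>0$.

\begin{thebibliography}{9}

\bibitem{shim2016}
H.~Shim, G.~Park, Y.~Joo, J.~Back, and N.~H. Jo, ``Yet another tutorial of disturbance observer: Robust stabilization and recovery of nominal performance,'' \emph{Control Theory Technol.}, vol.~14, pp.~237--249, 2016.

\bibitem{kim2026}
H.~Kim and T.~Berger, ``Funnel-precompensated disturbance observer for uncertain minimum-phase SISO linear systems of arbitrary relative degree,'' arXiv:2610.28842, 2026.

\bibitem{ilchmann2002}
A.~Ilchmann, E.~P. Ryan, and C.~J. Sangwin, ``Tracking with prescribed transient behaviour,'' \emph{ESAIM Control Optim. Calc. Var.}, vol.~7, pp.~471--493, 2002.

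\bibitem{berger2018}
T.~Berger and T.~Reis, ``The funnel pre-compensator,'' \emph{Int. J. Robust Nonlinear Control}, vol.~28, pp.~4747--4771, 2018.

\bibitem{berger2021}
T.~Berger, A.~Ilchmann, and E.~P. Ryan, ``Funnel control of nonlinear systems,'' \emph{Math. Control Signals Syst.}, vol.~33, pp.~151--194, 2021.

\bibitem{lanza2022}
L.~Lanza, ``Output feedback control with prescribed performance via funnel pre-compensator,'' \emph{Math. Control Signals Syst.}, vol.~34, pp.~715--758, 2022. Theorem numbers refer to arXiv:2202.06791.

\bibitem{schaa2026}
J.~Schaa and T.~Berger, ``Funnel control with input filter for nonlinear systems with arbitrary relative degree,'' arXiv:2605.19777, 2026.

\bibitem{bernard1991}
A.~Bernard and A.~El~Kharroubi, ``R\'egulations d\'eterministes et stochastiques dans le premier `orthant' de $\R^n$,'' \emph{Stochastics Stochastics Rep.}, vol.~34, pp.~149--167, 1991.

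\bibitem{walter1998}
W.~Walter, \emph{Ordinary Differential Equations}. New York, NY, USA: Springer, 1998.

\end{thebibliography}

\end{document}
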